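# EXACT SECOND-ORDER CONE FORMULATIONS FOR OPTIMIZATION PROBLEMS WITH CONSTRAINTS ON PROBABILITY DENSITIES AND PIECEWISE LINEAR DATA

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper treats moment problems in which an unknown probability density lies between two given densities. It shows that, in any number of variables, such a problem is exactly a finite second-order cone program whenever the moment functions and the two densities are piecewise linear on a triangulation. For a fixed number of variables, the number of cones is at most proportional to the number of simplices. The result extends to a class of nonlinear functionals and, by duality, to stochastic programs with simple recourse and random coefficients of the same piecewise linear kind. In two or more variables it cannot be extended to the full system of second moments, unless the bounds determine the measure.

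## 1. INTRODUCTION

We consider the problem of Ermoliev and Gaivoronski [1], which arises in finite population sampling [2] and in stochastic optimization with incomplete information. Let $H^-\le H^+$ be finite positive measures with densities on a compact set $Y\subset R^n$, and put $\bar H=H^+-H^-$. The problem is

$$\max_H \Psi^0(H)\tag{1}$$

$$\Psi^i(H)\le 0,\quad i=1,\dots,m\tag{2}$$

$$H^-\le H\le H^+\tag{3}$$

$$H(Y)=1.\tag{4}$$

Suppose first that $\Psi^i(H)=\int q^i\,dH$ with bounded functions $q^i$. Collect these functions and the constant 1 in a vector $q$. Then (1)–(4) amounts to optimizing a linear function under linear constraints over the convex compact set

$$Z=\Big\{\int q\,dH:\ H^-\le H\le H^+\Big\}.\tag{5}$$

Writing $t_+=\max(t,0)$, the support function of this set is

$$\max_{z\in Z}w\cdot z=\int w\cdot q\,dH^-+\int (w\cdot q)_+\,d\bar H.\tag{6}$$

The last integral is the main computational difficulty. In [1] it is handled by stochastic quasigradient methods, which reach the solution in the limit.

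For $n=1$ and Tchebycheff systems, $Z$ is described by the theory of the Markov moment problem [3]. Without (3), problems with power moments in one variable are finite semidefinite programs [4]. The corresponding question with (3) was raised in [5] in the language of control theory, and is not our subject. In several variables, bounds on densities have been treated by infinite hierarchies of semidefinite programs [6]. Finite programs have been obtained by restricting the unknown density to be a polynomial [7].

Our purpose is to give an exact finite formulation in any number of variables, with no restriction on the form of the unknown density. We call a set *representable* if it is a projection of a set defined by finitely many affine $2\times2$ linear matrix inequalities and linear equations. A $2\times2$ inequality is a three-dimensional second-order cone constraint, so linear optimization over such a set is a second-order cone program.

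Throughout, $Y$ is a union of $n$-dimensional simplices $S_1,\dots,S_L$ with disjoint interiors, unless stated otherwise. We use two assumptions.

**A1.** Each component of $q$ is affine in the interior of each $S_j$.

**A2.** On each $S_j$ the density of $\bar H$ is a polynomial of degree at most $d$ in the barycentric coordinates, with nonnegative coefficients.

Assumption A2 holds for all piecewise constant and piecewise linear densities. By Pólya's theorem it also holds, for some $d$, if the density on each closed simplex is a strictly positive polynomial.

The main result, Theorem 2, states that under A1 and A2 the set $Z$ is representable with at most $C(n,d)L$ cones. It follows that $Z$ can be approximated to relative accuracy $\varepsilon$ by linear programs with $O(L\log(1/\varepsilon))$ inequalities. Theorem 3 shows that for $n\ge2$, under A2 and $H^-(Y)<1<H^+(Y)$, the moments of degree at most two have no semidefinite representation. Theorem 4 treats a class of nonlinear functionals. The constant $C(n,d)$ comes from a compactness argument and we do not estimate it. For constant densities in the plane we give the representation explicitly.

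One example shows what is involved. A stochastic linear program with simple recourse has objective terms $E(T(y)x-h(y))_+$. If only $h$ is random and it is uniformly distributed, these terms are piecewise quadratic and the problem is a quadratic program [8]. If the row $T$ is random too, say uniform on a polytope, the terms are piecewise rational functions of high degree. Theorem 2 shows that the problem still has a finite conic equivalent.

This does not follow from convexity and semialgebraicity. Some convex semialgebraic sets have no semidefinite representation [9], and the cone of positive semidefinite $3\times3$ matrices is not representable [10]. The closest positive results concern closed convex semialgebraic sets in the plane [11], and bodies with smooth, positively curved boundary [12,13]. Our sets have arbitrary dimension, conical points and boundaries that are only piecewise analytic.

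We use the known principle that conic representations correspond to factorizations of supporting inequalities [14], in the form of sums of squares of rank two [11]. Absorbing a small remainder into a positive definite Hessian is the method of [12,13]. The main additional step is Lemma 3, where the inequality of arithmetic and geometric means takes over the role of the Hessian near the conical points.

## 2. THE LINEAR PROBLEM ON A SIMPLEX

We start with one simplex and a constant density. Let $X=(X_1,\dots,X_N)$, $N\ge2$, have independent standard exponential components. Define

$$Z_N=\{E[h(X)X]:0\le h\le1\},\qquad \sigma(u)=E(u\cdot X)_+.\tag{7}$$

The set $Z_N$ is convex and compact, with support function $\sigma$. The vector $X/\sum X_i$ is uniform on the standard simplex and independent of $\sum X_i$. Hence $\sigma(u)$ is $N$ times the mean of $(u\cdot\lambda)_+$ over the points $\lambda$ of that simplex.

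A *kernel* on a set $U$ is a real function of a pair $(u,u')\in U\times U$. A prime on a function always means evaluation at $u'$. We use the following terms.

- A kernel $a(u)b(u')$ is *elementary*. It is *positive elementary* if $a,b>0$.
- $\mathcal P$ is the set of finite sums of elementary kernels with $a,b\ge0$.
- $F\succeq0$ means that $F$ is a finite sum of kernels $(a_1b_1'+a_2b_2')^2$. We write $F\succeq G$ for $F-G\succeq0$.
- $\|K\|$ is the infimum of $\sum_l\sup|a_l|\sup|b_l|$ over all finite expansions $K=\sum_l a_lb_l'$. This norm is submultiplicative.

If $K\in\mathcal P$ and $F\succeq0$, then $K\succeq0$ and $KF\succeq0$.

For a differentiable function $f$ on an open set, put

$$\Delta f=f(u)-f(u'),\qquad Bf=\Delta f-\nabla f(u')\cdot(u-u').$$

These kernels obey the product rules

$$\Delta(fg)=f\,\Delta g+g'\,\Delta f,\qquad B(fg)=f'\,Bg+g'\,Bf+\Delta f\,\Delta g.\tag{8}$$

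**Lemma 1.** *Suppose that*

1. *$U=\{u:\lambda_i(u)>0,\ i=1,\dots,r\}$, with $\lambda_i$ affine, is nonempty and contains no line;*
2. *$f$ is differentiable on $U$ and $Bf\succeq0$.*

*Then the set of affine functions $\ell$ with $\ell\le f$ on $U$ is representable. The auxiliary variables in the representation are bounded when $\ell$ is bounded.*

**Proof.** Each square in $Bf$ determines a space $W=\mathrm{span}(a_1,a_2)$ of functions on $U$. Add to this finite list the one-dimensional spaces spanned by $1$ and by each $\sqrt{\lambda_i}$. Let $w_l$ be a vector of basis functions of the $l$-th space, and put

$$\mathcal K=\Big\{\sum_l w_l^TA_lw_l:\ A_l\text{ positive semidefinite}\Big\}.$$

The matrices have order at most two. The cone $\mathcal K$ lies in a finite-dimensional space and consists of nonnegative functions. It contains $Bf(\cdot,u')$ for every $u'$.

A sum in $\mathcal K$ vanishes identically only if all $A_l=0$. By compactness, the norms of the $A_l$ are therefore bounded by a constant times the norm of the sum. In particular, $\mathcal K$ is closed.

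It remains to show that $\ell\le f$ implies $f-\ell\in\mathcal K$. For $\varepsilon>0$ the function $f-\ell+\varepsilon\sum_i(\lambda_i-\log\lambda_i)$ has compact sublevel sets in $U$. Its gradient vanishes at a minimizer $u'$, which gives

$$f-\ell+\varepsilon\sum_i(\lambda_i+1)=Bf(\cdot,u')+(f'-\ell')+\varepsilon\sum_i\Big(\frac{\lambda_i}{\lambda_i'}+\lambda_i'\Big)\in\mathcal K.$$

Now let $\varepsilon\to0$. ∎

**Lemma 2.**

(i) *If $G\pm F\succeq0$ and $\|K\|<\varepsilon$, then $\varepsilon G\pm KF\succeq0$.*

(ii) *If $x_0,\dots,x_k$ are positive elementary kernels, then $\sum_i x_i\succeq(k+1)(\prod_i x_i)^{1/(k+1)}$.*

**Proof.** If $|a|,|b|\le1$, then

$$2(1\pm ab')=(1+a)(1\pm b')+(1-a)(1\mp b')\in\mathcal P.$$

Hence $\varepsilon\pm K\in\mathcal P$. Part (i) follows from

$$2(\varepsilon G\pm KF)=(\varepsilon\pm K)(G+F)+(\varepsilon\mp K)(G-F).$$

For two terms, (ii) is the identity $x_0+x_1-2\sqrt{x_0x_1}=(\sqrt{x_0}-\sqrt{x_1})^2$. Iteration gives it for $2^r$ terms. The general case follows, as in Cauchy's proof, by padding the list with copies of its geometric mean. ∎

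We next work on shrinking domains. Let $k,s\ge0$, and let $V\subset R^s$ be a nonempty open polyhedral cone, possibly all of $R^s$. Put

$$D_\delta=\{\xi=(\theta,z)\in R^k\times V:\ 0<\theta_i<\delta,\ |z_j|<\delta\}.$$

A kernel is $O(1)$ if its norm on $D_\delta$ stays bounded as $\delta\to0$, and $o(1)$ if this norm tends to zero. We write $O(\Delta)$ for a sum $\sum_jK_j\Delta\xi_j$, and $O(\Delta^2)$ for a sum $\sum_{j,l}K_{jl}\Delta\xi_j\Delta\xi_l$, when the coefficients are $O(1)$. The symbols $o(\Delta)$ and $o(\Delta^2)$ mean the same with $o(1)$ coefficients.

**Lemma 3.** *Suppose that $g$ is differentiable on some $D_\delta$ and that*

1. *$g$ and $\nabla g$ have finite limits at $\xi=0$, with $g(0)>0$ and $\nabla_zg(0)=0$;*
2. *$Bg=\Delta\xi^TA\,\Delta\xi+o(\Delta^2)$, where $A$ is a constant symmetric matrix whose $z$-block is positive definite.*

*Then, for all small $\delta$, the function*

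$$f(b,z)=\frac{g(1/b_1,\dots,1/b_k,z)}{b_1\cdots b_k}$$

*satisfies $Bf\succeq0$ on the polyhedron $\{(b,z):b_i>1/\delta,\ z\in V,\ |z_j|<\delta\}$. Here $Bf$ is formed in the variables $(b,z)$, and $Bg$ in the variables $(\theta,z)$.*

**Proof.** Identify the two domains by $\theta_i=1/b_i$. Define

$$x_i=\frac{\theta_i'}{\theta_i}\quad(1\le i\le k),\qquad x_0=\frac1{x_1\cdots x_k},$$

$$M=\sum_{i=0}^kx_i-(k+1),\qquad Q=x_0\sum_j(\Delta z_j)^2.$$

We have $Q\succeq0$, and $M\succeq0$ by Lemma 2(ii). With $g_i=\partial g/\partial\theta_i$, differentiation gives

$$\frac{Bf}{\theta_1'\cdots\theta_k'}=x_0g-g'+\sum_{i=1}^k(x_i-1)(g'+\theta_i'g_i')-(\nabla_zg)'\cdot\Delta z.$$

Substitute $g=g'+(\nabla g)'\cdot\Delta\xi+Bg$ and use $\theta_i'(x_i-1)=-x_i\Delta\theta_i$. This yields

$$\frac{Bf}{\theta_1'\cdots\theta_k'}=g'M+x_0Bg+\sum_{i=1}^kg_i'(x_0-x_i)\Delta\theta_i+(x_0-1)(\nabla_zg)'\cdot\Delta z.\tag{9}$$

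Call a kernel $F$ *dominated* if, for some constant $C$, we have $C(M+Q)\pm F\succeq0$ for all small $\delta$. Call it *negligible* if this holds for every $C>0$, with the bound on $\delta$ depending on $C$. By Lemma 2(i), an $O(1)$ factor preserves each property, and an $o(1)$ factor turns a dominated kernel into a negligible one. We prove three claims.

*(a) The kernel $x_j(\Delta\theta_i)^2$ is negligible for $0\le j\le k$.* By Lemma 2(ii),

$$M-\sum_{l=0}^k(\sqrt{x_l}-1)^2=2\Big(\sum_{l=0}^k\sqrt{x_l}-(k+1)\Big)\succeq0.$$

Thus $(\sqrt{x_i}-1)^2$ is dominated, and

$$(\Delta\theta_i)^2=\theta_i\big(\sqrt{\theta_i}+\sqrt{\theta_i'}\big)^2(\sqrt{x_i}-1)^2$$

is negligible. The kernel $(\Delta\theta_i)^2M$ is also negligible, since $(\Delta\theta_i)^2=o(1)$. The claim follows from

$$0\preceq x_j(\Delta\theta_i)^2\preceq(M+k+1)(\Delta\theta_i)^2.$$

*(b) The kernel $(x_0-x_i)\Delta\theta_i$ is negligible.* Fix a real number $t$. For small $\delta$ the kernel $w=(1+t\theta_i)/(1+t\theta_i')$ is positive elementary. Apply Lemma 2(ii) with $x_0,x_i$ replaced by $x_0w,\ x_i/w$, and multiply by $1+t\theta_i'$. We obtain

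$$(1+t\theta_i')M+t(x_0-x_i)\Delta\theta_i+\frac{t^2x_i(\Delta\theta_i)^2}{1+t\theta_i}\succeq0.$$

By (a), this implies $3(M+Q)+t(x_0-x_i)\Delta\theta_i\succeq0$ for small $\delta$. Since $t$ is arbitrary, the claim follows.

*(c) The kernel $(x_0-1)\Delta z_j$ is dominated.* Take $t=\pm1$ and $w=(1+tz_j)/(1+tz_j')$. Lemma 2(ii), applied to $x_0w^{k+1},x_1,\dots,x_k$, gives

$$M+(k+1)(x_0-1)(w-1)+x_0(w-1)^2R(w)\succeq0,$$

where $R$ is the polynomial defined by $w^{k+1}-1-(k+1)(w-1)=(w-1)^2R(w)$. Multiply by $1+tz_j'$. The middle term becomes $(k+1)t(x_0-1)\Delta z_j$. The other two become $O(1)M$ and $O(1)x_0(\Delta z_j)^2$, which are dominated. This proves (c).

It remains to treat $x_0Bg$. By assumption 2 there are $c,C>0$ such that the quadratic form

$$\Delta\xi^TA\,\Delta\xi+C|\Delta\theta|^2-c|\Delta z|^2$$

is positive semidefinite. It is therefore a sum of kernels $(\Delta\lambda)^2$ with $\lambda$ linear, and each of these is $\succeq0$. Every $x_0\Delta\xi_j\Delta\xi_l$ is dominated, by (a) and the relation $x_0(\Delta(\xi_j\pm\xi_l))^2\succeq0$. Using (a) once more, we get $x_0Bg\succeq cQ+F_1$ with $F_1$ negligible.

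Finally, $g'-g(0)=o(1)$, $g_i'=O(1)$ and $(\nabla_zg)'=o(1)$. By (b) and (c), the right side of (9) is $\succeq g(0)M+cQ+F_2$ with $F_2$ negligible. It is thus $\succeq0$ for small $\delta$, and so is $Bf$. ∎

We now show that $\sigma$ has the form required by Lemma 3. Split $u=(-b,v)$ with $b\in R^k$, $v\in R^{N-k}$ and $0\le k<N$. Fix a point $v^0$ with $v_1^0=1$. If $k=0$, assume that $v^0$ also has a negative coordinate. With $X$ now of length $N-k$, put

$$\Phi(v)=\frac{E(v\cdot X)_+^{k+1}}{(k+1)!},\qquad T=\{z:\nabla\Phi(v^0)\cdot z=0\}.$$

Since $\nabla\Phi(v^0)\cdot v^0=(k+1)\Phi(v^0)>0$, the subspace $T$ is a complement to the line through $v^0$. We identify $T$ with $R^s$.

Call the coordinate $v_j$ *small* if $v_j^0=0$. On $v^0+T$ the small coordinates are independent linear functions of $z$. Let $V\subset T$ be any of the open cones obtained by prescribing their signs and the strict order of their absolute values. If there are no small coordinates, take $V=T$.

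**Lemma 4.** *The function*

$$g(\theta,z)=\frac{\sigma(-1/\theta_1,\dots,-1/\theta_k,\ v^0+z)}{\theta_1\cdots\theta_k}$$

*satisfies the assumptions of Lemma 3.*

**Proof.** For a list $u$ of $p$ distinct nonzero numbers and $0\le\kappa\le p$, define

$$J_\kappa(u)=\sum_{i:\,u_i>0}\frac{u_i^{\,p-\kappa}}{\prod_{j\ne i}(u_i-u_j)}.$$

The Hermite–Genocchi formula [15] says that the divided difference of a function $\phi$ at $p$ nodes is the mean of $\phi^{(p-1)}(u\cdot\lambda)/(p-1)!$ over the standard simplex. Applied to $\phi(t)=t_+^p$, it gives $\sigma=J_0$.

Comparing terms verifies the following two identities whenever all their members are defined:

$$J_\kappa(u,w)=J_\kappa(u)+wJ_{\kappa+1}(u,w),\tag{10}$$

$$J_\kappa(u,a,-c)=\frac a{a+c}J_\kappa(u,a)+\frac c{a+c}J_\kappa(u,-c),\qquad a,c>0.\tag{11}$$

Call a function of $\xi=(\theta,z)$ *regular* if it is rational with a denominator that does not vanish at $0$. Consider a sublist of $(-b,v^0+z)$ that contains all coordinates except some small ones, and whose small coordinates all have one sign. We claim that for such a list $J_\kappa/(\theta_1\cdots\theta_k)$ is regular.

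Indeed, let $a_i$ and $-c_j$ be its positive and negative entries. Then $J_\kappa$ is the divided difference of $t^{p-\kappa}\prod_j(t+c_j)^{-1}$ at the nodes $a_i$. A divided difference of $(t+c)^{-1}$ is, up to sign, the product of its values at the nodes. By the Leibniz rule, $J_\kappa$ is a polynomial in the $a_i$ and the $(a_i+c_j)^{-1}$, and each term contains at least one factor $(a_i+c_j)^{-1}$ for every $j$. If $c_j=1/\theta_j$, this factor equals $\theta_j/(1+\theta_ja_i)$. Otherwise $a_i+c_j$ is nonzero at $\xi=0$, because the two entries are not both small. This proves the claim.

Let the small coordinates be $w_1,\dots,w_r$, with $|w_1|>\dots>|w_r|$ on $V$. Let $u^{(0)}$ list all other coordinates; by assumption there are at least two. Put $u^{(l)}=(u^{(0)},w_1,\dots,w_l)$. Repeated use of (10) with $\kappa=0,1,2$ gives

$$\sigma=J_0(u^{(0)})+J_1(u^{(0)})\sum_jw_j+J_2(u^{(0)})\sum_{i\le j}w_iw_j+\sum_{l\le i\le j}w_lw_iw_jJ_3(u^{(l)}).$$

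Apply (11) to $J_3(u^{(l)})$ until no list contains small coordinates of opposite signs. We obtain

$$g=g_0+\sum_{l\le i\le j}w_lw_iw_j\,e_l.\tag{12}$$

Here $g_0$ is regular, and $e_l$ is a polynomial in regular functions and in ratios $|w_\alpha|/(|w_\alpha|+|w_\beta|)$ with $\alpha,\beta\le l$. We derived (12) for distinct coordinates. It extends to all of $D_\delta$ by continuity.

Let $\rho$ be regular with denominator $P$. Then $PP'\Delta\rho$ and $PP'^2B\rho$ are polynomials in $(\xi,\xi')$ that vanish on the diagonal to first and second order, respectively. Expanding them in powers of $\Delta\xi$ gives

$$\Delta\rho=O(\Delta),\qquad B\rho=\tfrac12\Delta\xi^T\nabla^2\rho(0)\Delta\xi+o(\Delta^2).\tag{13}$$

Now fix $l$ and put $\omega=|w_l|$, which is linear on $V$. We claim that $e=e_l$ has the properties

$$e\text{ and }\omega\nabla e\text{ are bounded},\qquad\omega'\Delta e=O(\Delta),\qquad\omega'^2Be=O(\Delta^2).\tag{14}$$

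By (8), functions with these properties form an algebra. By (13), it contains the regular functions. For a ratio $e=a/c$ with $a,c$ linear, $0\le a\le c$ and $c\ge\omega$, applying (8) to $a=ec$ gives

$$c'\Delta e=\Delta a-e\,\Delta c,\qquad c'Be=-\Delta e\,\Delta c.$$

Also $c\nabla e=\nabla a-e\nabla c$. Thus the ratios belong to the algebra, and (14) holds. It follows too that $\omega\Delta e=\omega'\Delta e+\Delta\omega\,\Delta e=O(\Delta)$.

Each factor of the monomial $\pi=w_lw_iw_j$ is at most $\omega$ in absolute value. Hence

$$\pi'=\omega'^2o(1),\qquad\Delta\pi=\omega\,o(\Delta)+\omega'o(\Delta),\qquad B\pi=o(\Delta^2).$$

Therefore

$$B(\pi e)=\pi'Be+e'B\pi+\Delta\pi\,\Delta e=o(\Delta^2).$$

Moreover, $|\pi e|\le C|z|^3$ and $|\nabla(\pi e)|\le C|z|^2$. So $g$ and $\nabla g$ tend to $g_0(0)$ and $\nabla g_0(0)$, and $Bg$ has the required form with $A=\frac12\nabla^2g_0(0)$.

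It remains to identify these limits. A change of variables in (7) gives

$$g(\theta,z)=\int_{R_+^k}e^{-\theta\cdot t}\,E\Big((v^0+z)\cdot X-\sum_it_i\Big)_+dt.$$

As $\theta\to0$ this tends to $\Phi(v^0+z)$. By (12),

$$|g_0(0,z)-\Phi(v^0+z)|\le C|z|^3\quad\text{for small }z\in V.\tag{15}$$

For $k\ge1$, the function $\Phi$ is twice continuously differentiable near $v^0$, with positive definite Hessian

$$E\big[1_{\{v\cdot X>0\}}(v\cdot X)^{k-1}XX^T\big]/(k-1)!.$$

For $k=0$, put $\tau=\sum_{j\ge2}v_jX_j$. Averaging $(v_1X_1+\tau)_+$ over $X_1$ gives $v_1e^{\tau/v_1}$ if $\tau<0$, and $v_1+\tau$ otherwise. This is a continuously differentiable function of $(v_1,\tau)$. For $v_1$ near 1 its second derivatives are bounded, and they are continuous except at $\tau=0$, which has probability zero. So $\Phi$ is again twice continuously differentiable near $v^0$. Its second derivative at $v^0$ in a direction $\eta$ is

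$$E\Big[1_{\{\tau<0\}}e^{\tau}\Big(\sum_{j\ge2}(\eta_j-\eta_1v_j^0)X_j\Big)^2\Big].$$

The event $\tau<0$ has positive probability, so this is positive unless $\eta$ is parallel to $v^0$.

In both cases the Hessian of $\Phi$ is positive definite on $T$. Since $V$ is an open cone, (15) shows that $g_0(0,z)$ and $\Phi(v^0+z)$ have the same Taylor polynomial of degree two. Thus $g(0)=\Phi(v^0)>0$, the $z$-block of $A$ is positive definite, and $\nabla_zg(0)=0$ by the choice of $T$. ∎

**Theorem 1.** *For every $N\ge2$ the set $Z_N$ is representable, with bounded auxiliary variables.*

**Proof.** Let

$$\Omega=\{u\in R^N:\ u_1=1,\ \max_iu_i=1,\ \min_iu_i\le-1\}.$$

Its closure in $[-\infty,1]^N$ is compact. Take a point $u^0$ of this closure. Let $k$ be the number of its infinite coordinates, and let $v^0$ list the finite ones. If $k=0$, then $v^0$ has a negative coordinate, so Lemma 4 applies in all cases.

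Choose one $\delta$ for which Lemma 3 applies to all of the finitely many cones $V$. We obtain polyhedra

$$U=\{(-b,v^0+z):\ b_i>1/\delta,\ z\in V,\ |z_j|<\delta\}$$

on which $B\sigma\succeq0$. By Lemma 1, each set

$$\{\zeta:\ u\cdot\zeta\le\sigma(u)\text{ for all }u\in U\}\tag{16}$$

is representable. By continuity and homogeneity, the inequalities in (16) extend to all positive multiples of points in the closure of $U$. As $V$ varies, these multiples include every point of $\Omega$ close enough to $u^0$.

By compactness, finitely many sets (16) together impose $u\cdot\zeta\le\sigma(u)$ on all of $\Omega$. Adding the conditions $\zeta\ge0$ imposes it for all $u\le0$. Call the resulting representable set $K$. It contains $Z_N$.

The set $Z_N$ is invariant under permutations of the coordinates and under $\zeta\mapsto\mathbf1-\zeta$. Intersect the images of $K$ under the finite group generated by these maps. For every $u$, one of $\pm u$ is either nonpositive or a permuted positive multiple of a point of $\Omega$. Since $\sigma(u)-\sigma(-u)=\sum_iu_i$, every point of the intersection satisfies $u\cdot\zeta\le\sigma(u)$ for all $u$. The intersection therefore equals $Z_N$. Boundedness of the auxiliary variables follows from Lemma 1. ∎

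**Example 1.** For a triangle the representation is explicit. We have

$$\sigma(1,-b_1,-b_2)=\frac1{(1+b_1)(1+b_2)},\qquad b\ge0.$$

For $\zeta\ge0$, Lagrangian duality and the inequality of the means give

$$\inf_{b\ge0}\{\sigma(1,-b_1,-b_2)+b_1\zeta_j+b_2\zeta_l\}=\max_{0\le\alpha\le\zeta_j,\ 0\le\beta\le\zeta_l}\{3(\alpha\beta)^{1/3}-\alpha-\beta\}.$$

Up to sign, order and scale, every vector in $R^3$ with entries of both signs has the form $(1,-b_1,-b_2)$. Hence $\zeta\in Z_3$ if and only if both $\zeta$ and $\mathbf1-\zeta$ have the following property. For each $i$, with $\{i,j,l\}=\{1,2,3\}$, there are $\alpha,\beta$ such that

$$0\le\alpha\le\zeta_j,\qquad0\le\beta\le\zeta_l,\qquad\zeta_i+\alpha+\beta\le3(\alpha\beta)^{1/3}.$$

These six geometric mean constraints have standard second-order cone forms [16]. For $N\ge4$ there can be two entries of each sign, and this simple argument is no longer available.

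## 3. THE GENERAL LINEAR PROBLEM

We now pass from one simplex to the set (5). Note that $Z$ is symmetric about the point $\bar z=\frac12\int q\,d(H^-+H^+)$.

**Theorem 2.** *Suppose that A1 and A2 hold. Then there is a constant $C=C(n,d)$ such that*

(i) *$Z$ is representable with at most $CL$ cones, so that the linear problem (1)–(4) is a finite second-order cone program;*

(ii) *the function $w\mapsto\int(w\cdot q)_+\,d\bar H$ has a representable epigraph;*

(iii) *for $0<\varepsilon\le\frac12$ there is a projection $Z_\varepsilon$ of a polyhedron defined by linear equations and at most $CL\log(1/\varepsilon)$ linear inequalities, such that*

$$Z\subset Z_\varepsilon\subset\bar z+(1+\varepsilon)(Z-\bar z).$$

**Proof.** (i) By A2, $\bar H$ is a sum of at most $L\binom{n+1+d}{d}$ measures. Each is carried by one simplex and has density proportional to a monomial $\lambda_0^{\alpha_0}\cdots\lambda_n^{\alpha_n}$ in its barycentric coordinates.

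After normalization this is a Dirichlet distribution. It is obtained from a uniform point of the standard simplex in $R^N$, where $N=\sum_i(\alpha_i+1)\le n+1+d$, by adding the coordinates in groups of sizes $\alpha_i+1$.

By A1, the contribution of this measure to the last integral in (6) is therefore a positive multiple of $\sigma(u)$. Here $u$ lists the values of the affine function $w\cdot q$ at the vertices, with the $i$-th value repeated $\alpha_i+1$ times. The vector $u$ is linear in $w$. Comparing support functions, we see that $Z$ is a translate of a Minkowski sum of linear images of the sets $Z_N$. Theorem 1 now gives (i).

(ii) If a closed convex set is representable, then so is the cone of affine functions that are nonnegative on it [11, Corollary 1.9]. Apply this to $Z-\int q\,dH^-$ and use (6).

(iii) The inclusions in (iii) are preserved by affine maps and Minkowski sums, so it suffices to treat $Z_N$. Take the representation of Theorem 1 and add valid bounds on all its variables.

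Replace each cone $\sqrt{a^2+b^2}\le c$ by $\sqrt{a^2+b^2}\le(1+\eta)c$. The projections of the resulting compact sets decrease to $Z_N$ as $\eta\downarrow0$. The centre of $Z_N$ is an interior point. Let $\varepsilon(\eta)$ be the least $\varepsilon$ for which the projection lies in the dilate of $Z_N$ by $1+\varepsilon$ about its centre. This function is semialgebraic and tends to zero. Hence $\varepsilon(\eta)\le\eta^\gamma$ for some $\gamma>0$ and all small $\eta$.

Ben-Tal and Nemirovski [17] showed that between the original and the enlarged cone there is a projection of a polyhedral cone with $O(\log(1/\eta))$ inequalities. Substituting these polyhedral cones proves (iii). ∎

The logarithmic dependence in (iii) cannot in general be obtained by discretizing $\bar H$. Take $H^-=0$, let $H^+$ be Lebesgue measure on the unit cube, and let $q=(1,y_1)$. Then $Z$ is bounded by two parabolic arcs. A measure with $M$ atoms gives a polygon with at most $2M$ sides, so accuracy $\varepsilon$ requires at least a constant times $\varepsilon^{-1/2}$ atoms.

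**Example 2.** Let the distribution of $y$ have a density as in A2, and let the entries of $T(y)$ and $h(y)$ satisfy A1. This includes a pair $(T,h)$ distributed uniformly on any polytope. Consider the simple recourse problem

$$\min_{x\in P}\ c\cdot x+\sum_jE\big[\alpha_j(T_j(y)x-h_j(y))_++\beta_j(h_j(y)-T_j(y)x)_+\big],$$

where $P$ is a polyhedron and $\alpha_j+\beta_j\ge0$. Each expectation is an affine function of $x$ plus a nonnegative multiple of a function from Theorem 2(ii). The problem is therefore a finite second-order cone program.

The same holds for bounds on the conditional value-at-risk of $T_j(y)x-h_j(y)$. By [18], at tail probability $\alpha$ this quantity equals

$$\min_t\{t+\alpha^{-1}E(T_j(y)x-h_j(y)-t)_+\}.$$

We now show that, for full systems of power moments in several variables, Theorem 2 reaches the highest possible degree.

**Theorem 3.** *Suppose that*

1. *$n\ge2$ and A2 holds;*
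2. *$H^-(Y)<1<H^+(Y)$.*

*Let $\mathcal M_k$ be the set of vectors of all moments of total degree at most $k$ of measures satisfying (3) and (4). Then*

(i) *$\mathcal M_1$ is representable;*

(ii) *for $k\ge2$ the set $\mathcal M_k$ is not semialgebraic, and hence has no finite semidefinite representation.*

**Proof.** Part (i) follows from Theorem 2.

For (ii), place the origin at a point near which the density of $\bar H$ is bounded away from zero. Put $\alpha=1-H^-(Y)$ and

$$p_s(y)=y_1(y_2+sy_1),\qquad\mu(s)=\bar H\{p_s>0\},\qquad I(s)=\int(p_s)_+\,d\bar H.$$

The functions $\mu$ and $I$ are sums of integrals of polynomials over polytopes whose vertices are piecewise rational in $s$. Both are therefore semialgebraic. The function $\mu$ is continuous and increases strictly from $0$ to $\bar H(Y)$. By assumption 2, $\mu(s_0)=\alpha$ for some $s_0$.

Suppose that $\mathcal M_k$ is semialgebraic. Then so is the function

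$$v(s)=\max_H\int p_s\,d(H-H^-)=\min_c\Big\{\alpha c+\int(p_s-c)_+\,d\bar H\Big\},$$

where the maximum is subject to (3) and (4). The second equality expresses the threshold form of the optimal measure [1, Lemma 1].

For $s>s_0$ put $\varepsilon=\mu(s)-\alpha$. Then

$$I(s)-v(s)=\max_{c\ge0}\Big\{\varepsilon c-\int_0^c\bar H\{0<p_s\le t\}\,dt\Big\}.\tag{17}$$

Write $\asymp$ for two-sided bounds with positive constants. The density of $\bar H$ is bounded, has bounded support and is bounded away from zero near the origin. Integration in the coordinates $y_1$ and $y_2+sy_1$ therefore gives

$$\bar H\{0<p_s\le t\}\asymp t\log(1/t)$$

for small $t$, uniformly for $s$ near $s_0$.

Consequently the integrand in (17) reaches the levels $\varepsilon/2$ and $\varepsilon$ at values $t\asymp\varepsilon/\log(1/\varepsilon)$. The first level gives a lower bound on the maximum and the second an upper bound, so that

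$$I(s)-v(s)\asymp\frac{\varepsilon^2}{\log(1/\varepsilon)}.$$

But the left side is a positive semialgebraic function of $\varepsilon$. By its Puiseux expansion it is asymptotic to a constant times a power of $\varepsilon$. This is a contradiction. ∎

## 4. THE NONLINEAR PROBLEM

We return to (1)–(4) and allow the functionals to depend both on moments and on the square of the density. Let $h=d(H-H^-)/d\bar H$, so that $0\le h\le1$. Put

$$z(H)=\int q\,dH,\qquad\chi_j(H)=\int_{S_j}h^2\,d\bar H,\quad j=1,\dots,L.$$

Here $q$ is any finite vector of functions that includes the constant 1. If $H^\pm$ have constant densities on each simplex, then the squared $L^2$ norm of the density of $H$ is an affine function of $\chi$ and of the masses $H(S_j)$. So is the $\chi^2$-distance of $H$ from any positive histogram on the same simplices. In both cases the coefficients of the $\chi_j$ are nonnegative.

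**Theorem 4.** *Suppose that A1 and A2 hold and that*

1. *$\Psi^i(H)=\psi^i(z(H),\chi(H))$ for $i=0,\dots,m$;*
2. *the functions $-\psi^0,\psi^1,\dots,\psi^m$ are nondecreasing in $\chi$ and have representable epigraphs.*

*Then*

(i) *the set $W=\{(z(H),t):H\text{ satisfies (3) and (4)},\ t\ge\chi(H)\}$ is representable;*

(ii) *problem (1)–(4) has the same value as the second-order cone program*

$$\max\{\psi^0(z,t):\ (z,t)\in W,\ \psi^i(z,t)\le0,\ i=1,\dots,m\}.$$

*A measure satisfying (3) and (4) is optimal if and only if $(z(H),\chi(H))$ solves this program.*

**Proof.** Apply Theorem 2 on $Y\times[0,1]$, with lower measure zero and upper measure $\bar H\times ds$. Use the functions $q(y)$ and $2s\,1_{S_j}(y)$, and divide each prism $S_j\times[0,1]$ into $n+1$ simplices.

Assumption A1 clearly holds. A barycentric coordinate of $S_j$ is a nonnegative affine function on each new simplex, and hence a nonnegative combination of the barycentric coordinates there. So A2 holds as well.

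Let $0\le\gamma(y,s)\le1$ be a density with respect to $\bar H\times ds$, and put $h(y)=\int_0^1\gamma(y,s)\,ds$. Then

$$\int_0^12s\,\gamma(y,s)\,ds\ge h(y)^2,$$

with equality for $\gamma(y,s)=1_{\{s\le h(y)\}}$.

Thus $W$ is obtained from the moment set on $Y\times[0,1]$ by translating $z$ by $\int q\,dH^-$, adding the nonnegative orthant in $t$, and imposing (4). This proves (i). Part (ii) follows from the monotonicity in assumption 2. ∎

If the epigraphs in assumption 2 have only semidefinite representations, the same proof gives a finite semidefinite program.

**Example 3.** The sampling problem that motivates [1] asks for a measure $H\le H^+$ with the best information matrix. For first-order regression with an intercept in two or more real variables, this matrix consists of all moments of degree at most two. Under the assumptions of Theorem 3, the set of attainable matrices therefore has no semidefinite representation.

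The following complex model does have one. Let $Y$ be the unit ball of $\mathbb C^n$, let $H^\pm$ be multiples of Lebesgue measure, and put

$$\mathcal I=\Big\{\int yy^*\,dH:\ H\text{ satisfies (3) and (4)}\Big\}.$$

If $y$ is uniform on $Y$, then $(|y_1|^2,\dots,|y_n|^2)$ is uniform on a simplex. By Theorem 2, the set $\mathcal D$ of diagonals of matrices in $\mathcal I$ is representable.

The set $\mathcal I$ is convex and invariant under unitary conjugation. Averaging over diagonal unitary matrices shows that it contains $\mathrm{diag}(x)$ for every $x\in\mathcal D$. Hence a Hermitian matrix $A$ belongs to $\mathcal I$ exactly when its vector of eigenvalues belongs to $\mathcal D$.

We now use the standard majorization argument of [16]. Since $\mathcal D$ is convex and invariant under permutations, the last condition holds exactly when there is $x\in\mathcal D$ such that

$$x_1\ge\dots\ge x_n,\qquad\mathrm{tr}\,A=\sum_ix_i,\qquad\Lambda_j(A)\le x_1+\dots+x_j\quad(1\le j<n).$$

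Here $\Lambda_j(A)$ is the sum of the $j$ largest eigenvalues. It equals the minimum of $jt+\mathrm{tr}\,P$ over real $t$ and Hermitian $P$ for which $P$ and $P+tI-A$ are positive semidefinite. Thus $\mathcal I$ has a finite semidefinite representation. The bounded design problem for this model is therefore a finite semidefinite program whenever the criterion and the additional constraints on the information matrix have semidefinite representations.
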